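\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[ruled,linesnumbered,noend]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{observation}[theorem]{Observation}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\GoodF}{\textsc{Good4}}
\newcommand{\Chain}{\textsc{ShadowChain}}
\newcommand{\scO}{\mathcal{O}}
\newcommand{\scH}{\mathcal{H}}
\DeclareMathOperator{\Msd}{M}
\DeclareMathOperator{\tw}{tw}

\title{Self-Directed Node Classification by Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider self-directed learning of a partition of a graph $G$ on $n$ nodes into two geodesically convex clusters. Sokolov, Thiessen, Akhmejanova, Vitale, and Orabona showed that a polynomial-time learner can do this with at most $3(h(G)+1)^4\ln n$ mistakes, where $h(G)$ is the Hadwiger number. Their proof counts quadruples of nodes whose shortest paths cross. We give a short, self-contained proof that replaces this counting by the pigeonhole principle, applied to the neighbors of a node of minimum degree in a contraction of $G$. The resulting algorithm is simpler and makes at most $6(h(G)+1)^2\ln n$ mistakes. By the Kostochka--Thomason theorem, it in fact makes $\scO(h(G)\sqrt{\ln h(G)}\,\ln n)$ mistakes. Separately, we give a short proof of the original bound for the original algorithm.
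\end{abstract}

\section{Introduction}

We study node classification in the \emph{self-directed} model of \citet{goldman}. A learner is given a graph $G$ on $n$ nodes, each with a hidden binary label. It visits the nodes in an order that it chooses adaptively, and it must guess each label before seeing it. The cost is the number of wrong guesses. We assume that both classes are \emph{convex}, so that no shortest path leaves a class and later returns to it.

The main theorem of \citet{sokolov} states that polynomial time and $3(h(G)+1)^4\ln n$ mistakes suffice, where $h(G)$ is the Hadwiger number. Their algorithm, \GoodF, works in rounds, each of which pays a constant number of mistakes for a fixed fraction of the unknown labels. We keep this outline and change how a round is found. We list nodes so that, \emph{wherever the label first changes along the list}, convexity determines many unknown labels. Such lists can be concatenated after checking a single condition, and a node of small degree in a minor of $G$ tells us which two to concatenate.

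\paragraph{Main contributions.}
\begin{enumerate}
\item We give a simpler proof of the theorem of \citet{sokolov}, through a new algorithm, \Chain, with the stronger bound $6(h(G)+1)^2\ln n$ (Theorem~\ref{thm:main}). The proof consists of the paragraph ``Correctness'' in Section~\ref{sec:main} and one classical fact on minors, which we reprove in Appendix~\ref{app:minor}.
\item The same analysis gives $\scO(h(G)\sqrt{\ln h(G)}\,\ln n)$ mistakes in general, and a bound linear in the treewidth (Section~\ref{sec:families}).
\item Since the original theorem names its algorithm, we also give a short proof that \GoodF\ itself makes at most $3(h(G)+1)^4\ln n$ mistakes (Appendix~\ref{app:good4}). This repairs a step of the original analysis (Section~\ref{sec:discussion}) and is not needed for Theorem~\ref{thm:main}.
\end{enumerate}

\paragraph{Related work.}
\citet{bendavid} compared self-directed learning with other mistake-bound models. For convex clusters in graphs, \citet{tg21,tg22} treated active and online learning. The self-directed problem is due to \citet{sokolov}, whose proof is the only earlier one we know of. They also noted that \textsc{Halving} makes $\scO(h(G)\ln n)$ mistakes. That algorithm is not known to be efficient here: deciding whether a partial labeling extends to a convex bipartition is NP-complete \citep{seiffarth}, although it is tractable in several graph classes \citep{nair}.

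Our tools are known. Shadows come from abstract convexity \citep{chepoi}, where they are defined through convex hulls, and \citet{bressan} used them to learn clusters closed under induced paths. \citet{bodlaender} studied the largest minimum degree of a minor, and greedy contraction heuristics for it, to bound treewidth from below. Its relation to the Hadwiger number goes back to \citet{mader67,mader68}. What we add is the use of the contraction order as a prediction order.

\section{Preliminaries}

As in \citet{sokolov}, $G=(V,E)$ is simple and connected. We assume $n=|V|\ge2$. This is implicit in the original theorem, whose bound vanishes for $n=1$. The labeling is $y:V\to\{0,1\}$. In each of $n$ trials, the learner picks a node that it has not picked before, predicts its label, and is told the true label; the node is then \emph{revealed}. We write $\Msd(A,\scH)$ for the largest number of mistakes that algorithm $A$ makes on a labeling from $\scH$.

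\paragraph{Graph convexity.}
The \emph{interval} $I(u,v)$ consists of the nodes on shortest $u$-$v$ paths, including $u$ and $v$. The labeling $y$ is a \emph{convex bipartition} if it is constant on $I(u,v)$ whenever $y(u)=y(v)$. The \emph{shadow} of a set $X\subseteq V$ from a node $v$ is
\[
X/v=\{z\in V\mid I(v,z)\cap X\neq\emptyset\}\,.
\]
Enlarging $X$ can only enlarge its shadow.

\paragraph{Hadwiger number and contraction degeneracy.}
A \emph{minor} of $G$ is a nonempty simple graph obtained by deleting nodes and edges and contracting edges. The \emph{Hadwiger number} $h(G)$ is the largest $t$ such that the complete graph $K_t$ is a minor of $G$. Two disjoint node sets are \emph{adjacent} if an edge joins them. If $V$ is partitioned into connected parts, then the parts and their adjacencies form a minor of $G$.

Let $D=D(G)$ be the least integer such that every minor of $G$ has a node of degree at most $D-1$. The number $D-1$ is the \emph{contraction degeneracy} of \citet{bodlaender}.

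\section{Self-directed learning of convex bipartitions}\label{sec:main}

We first state the ingredients and the algorithm, and then prove the mistake bound. Convexity is used only through the following rule.

\begin{observation}\label{obs:shadow}
Let $y$ be a convex bipartition. If all nodes of $X$ have label $\ell$ and $y(v)\neq\ell$, then all nodes of $X/v$ have label $\ell$.
\end{observation}

\noindent Indeed, if $y(z)=y(v)$, then all of $I(v,z)$ has label $y(v)$, so $I(v,z)$ misses $X$.

The Hadwiger number is used only through a weak form of Mader's theorem, proved in Appendix~\ref{app:minor}.

\begin{proposition}\label{prop:mader}
Every graph $G$ satisfies $D(G)\le 3h(G)(h(G)+1)$.
\end{proposition}

Next we define the lists along which we predict. We use the same symbol for a list and its set of nodes.

\begin{definition}[Large sets and chains]
Fix a nonempty set $U\subseteq V$. A set of nodes is \emph{large} if it contains at least $|U|/D$ nodes of $U$. A list $(v_1,\dots,v_k)$ of distinct nodes of $G$ is a \emph{chain} if the shadow $\{v_1,\dots,v_{i-1}\}/v_i$ is large for each $i=2,\dots,k$.
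\end{definition}

\begin{algorithm}[t]
\caption{\Chain}\label{alg:chain}
\DontPrintSemicolon
\SetKwInOut{Input}{input}
\Input{Graph $G=(V,E)$}
\While{some node is unrevealed}{
  $U\leftarrow$ the set of unrevealed nodes\;
  \tcp{Step 1: build a chain}
  partition $V$ into $n$ lists of one node each, called parts\;
  \Repeat{the chosen set is $X$}{
    $X\leftarrow$ a part adjacent to the fewest other parts;\quad $x\leftarrow$ the first node of $X$\;
    among $X$ and the shadows $Y/x$ of the parts $Y$ adjacent to $X$, choose a set with the most nodes of $U$\;
    \lIf{the chosen set is $Y/x$}{replace $X$ and $Y$ by the list $YX$ (first $Y$, then $X$)}
  }
  \tcp{Step 2: follow the chain}
  write $X=(v_1,\dots,v_k)$;\quad \textbf{predict} arbitrarily on $v_1$;\quad $\ell\leftarrow y(v_1)$\;
  \textbf{predict} $\ell$ on $v_2,\dots,v_k$ in turn, stopping at the first $v_i$ with $y(v_i)\neq\ell$\;
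  \tcp{Step 3: label the shadow}
  \lIf{such a $v_i$ was found}{\textbf{predict} $\ell$ on all nodes of $\{v_1,\dots,v_{i-1}\}/v_i$}
}
\end{algorithm}

A \emph{round} of \Chain\ (Algorithm~\ref{alg:chain}) is one pass through its outer loop, and $U$ stays fixed during a round. Step~1 uses no trials. In Steps~2 and~3, the label of an already revealed node is looked up instead of predicted. The algorithm needs neither $D$ nor $h(G)$ as input.

\begin{proposition}\label{prop:chain}
Step~1 ends after at most $n$ iterations, and the final part $X$ is a large chain.
\end{proposition}

\begin{theorem}[Mistake upper bound]\label{thm:main}
Let $\scH$ be the set of convex bipartitions of $G$. Then \Chain\ runs in time $\scO(n^4)$, and
\[
\Msd(\Chain,\scH)\;\le\;2D(G)\ln n+2\;\le\;6(h(G)+1)^2\ln n\;\le\;3(h(G)+1)^4\ln n\,.
\]
\end{theorem}

\paragraph{Correctness.} We now prove both statements in full.

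\begin{proof}[Proof of Proposition~\ref{prop:chain}]
We show that every part is always a chain and induces a connected subgraph. This holds for single nodes, so assume that it holds at the start of an iteration.

The parts form a minor of $G$, so the parts $Y_1,\dots,Y_r$ adjacent to $X$ number at most $D-1$. A shortest path from $x$ to a node outside $X$ enters one of them when it first leaves $X$. Hence
\[
V=X\cup (Y_1/x)\cup\dots\cup (Y_r/x)\,.
\]
These are at most $D$ sets, so the chosen one is large. If it is $X$, we are done.

If it is $Y/x$, then $YX$ is connected, and it is a chain. Indeed, the nodes of $Y$ keep their predecessors, the shadow required at $x$ is exactly $Y/x$, and the other nodes of $X$ only gain predecessors. Each concatenation reduces the number of parts, so there are at most $n-1$ of them.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
\emph{Mistake bound.} A round can err only on $v_1$ and $v_i$, because Step~3 makes no mistake by Observation~\ref{obs:shadow}. After the round, either all of $X$ or all of $\{v_1,\dots,v_{i-1}\}/v_i$ is revealed. Both sets are large by Proposition~\ref{prop:chain}. So at most $n(1-1/D)^t\le ne^{-t/D}$ nodes are unrevealed after $t$ rounds. Thus there are at most $D\ln n+1$ rounds and $2D\ln n+2$ mistakes. The second inequality follows from Proposition~\ref{prop:mader} and $2\le6(h(G)+1)\ln n$, and the third from $(h(G)+1)^2\ge2$.

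\emph{Runtime.} Once all distances are computed, testing $w\in I(x,z)$ takes constant time. One pass over all pairs $(w,z)$ then gives the adjacencies of the parts and all shadows $Y/x$. So a round takes time $\scO(n^3)$. There are at most $n$ rounds, since each reveals a new node.
\end{proof}

\subsection{Bounds for specific graph families}\label{sec:families}

Any estimate of $D(G)$ can be inserted into Theorem~\ref{thm:main}.

\textit{Minor-free graphs.}
\citet{kostochka} and \citet{thomason} proved that, for an absolute constant $c$ and all $t\ge2$, every graph of average degree at least $ct\sqrt{\ln t}$ has a $K_t$ minor. Hence \Chain\ makes $\scO(h(G)\sqrt{\ln h(G)}\,\ln n)$ mistakes. This is within a factor $\scO(\sqrt{\ln h(G)})$ of the bound quoted above for \textsc{Halving}.

\textit{Bounded treewidth graphs.}
Treewidth does not increase under taking minors, and it is at least the minimum degree. So $D(G)\le\tw(G)+1$, and we make at most $2(\tw(G)+1)\ln n+2$ mistakes. For chordal graphs, $\tw(G)+1$ is the clique number.

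\textit{Planar graphs.}
Euler's formula gives $D(G)\le6$, and so we make at most $12\ln n+2$ mistakes. For $h(G)=4$, the original bound is $1875\ln n$.

\section{Discussion}\label{sec:discussion}

\paragraph{Comparison with the original proof.}
\citet{sokolov} call two pairs $(a,b)$ and $(c,d)$ on four distinct nodes a \emph{good quadruple} if $I(a,b)$ meets $I(c,d)$. Their analysis first finds one good quadruple and then bounds the density of such quadruples. Two further counting arguments pass this density to a node $a$, to many pairs $(a,b)$, and to many triples $(a,b,c)$. The resulting thresholds are then tracked through the four steps of a round, and small sets $U$ are treated separately. Our proof needs none of these steps. It has one threshold, $|U|/D$, which works for every nonempty $U$.

The first step of that analysis also needs a correction. It asserts that in a graph without a $K_w$ minor, any $\max(w,4)$ nodes contain a good quadruple. Consider the point-line incidence graph of the Fano plane. It is connected and has $14$ nodes and $21$ edges. Every proper minor has fewer than $21$ edges, so $K_7$ is not a minor. The interval between two points consists of these points and their line, and no line has four points. So the seven points contain no good quadruple. The assertion does hold for $2h(G)$ nodes, and Appendix~\ref{app:good4} shows that the mistake bound of \GoodF\ is unaffected.

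\paragraph{Open problems.}
\citet{sokolov} have further theorems for near-convex labelings and for more than two clusters. We do not treat these, and it would be interesting to know whether chains improve them too. We also do not know whether an efficient learner can avoid the factor $\sqrt{\ln h(G)}$, or the dependence on $n$.

\begin{thebibliography}{99}

\bibitem[Ben-David et~al.(1997)]{bendavid}
S.~Ben-David, E.~Kushilevitz, and Y.~Mansour.
Online learning versus offline learning.
\emph{Machine Learning}, 29:45--63, 1997.

\bibitem[Biswal et~al.(2010)]{biswal}
P.~Biswal, J.~R. Lee, and S.~Rao.
Eigenvalue bounds, spectral partitioning, and metrical deformations via flows.
\emph{Journal of the ACM}, 57(3), 2010. Numbering as in arXiv:0808.0148.

\bibitem[Bodlaender et~al.(2006)]{bodlaender}
H.~L. Bodlaender, T.~Wolle, and A.~M. C.~A. Koster.
Contraction and treewidth lower bounds.
\emph{Journal of Graph Algorithms and Applications}, 10(1):5--49, 2006.

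\bibitem[Bressan et~al.(2025)]{bressan}
M.~Bressan, V.~Chepoi, E.~Esposito, and M.~Thiessen.
Efficient algorithms for learning and compressing monophonic halfspaces in graphs.
arXiv:2506.23186, 2025.

\bibitem[Chepoi(1994)]{chepoi}
V.~Chepoi.
Separation of two convex sets in convexity structures.
\emph{Journal of Geometry}, 50:30--51, 1994.

\bibitem[Goldman and Sloan(1994)]{goldman}
S.~A. Goldman and R.~H. Sloan.
The power of self-directed learning.
\emph{Machine Learning}, 14:271--294, 1994.

\bibitem[Kostochka(1984)]{kostochka}
A.~V. Kostochka.
Lower bound of the Hadwiger number of graphs by their average degree.
\emph{Combinatorica}, 4:307--316, 1984.

\bibitem[Mader(1967)]{mader67}
W.~Mader.
Homomorphieeigenschaften und mittlere Kantendichte von Graphen.
\emph{Mathematische Annalen}, 174:265--268, 1967.

\bibitem[Mader(1968)]{mader68}
W.~Mader.
Homomorphies\"atze f\"ur Graphen.
\emph{Mathematische Annalen}, 178:154--168, 1968.

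\bibitem[Nair(2026)]{nair}
N.~Nair.
Halfspace separation in geodesic convexity.
arXiv:2604.16159, 2026.

\bibitem[Seiffarth et~al.(2023)]{seiffarth}
F.~Seiffarth, T.~Horv\'ath, and S.~Wrobel.
Maximal closed set and half-space separations in finite closure systems.
\emph{Theoretical Computer Science}, 973, 2023.

\bibitem[Sokolov et~al.(2025)]{sokolov}
G.~Sokolov, M.~Thiessen, M.~Akhmejanova, F.~Vitale, and F.~Orabona.
Self-directed node classification on graphs.
In \emph{Algorithmic Learning Theory}, PMLR 272:1138--1168, 2025. arXiv:2409.01428.

\bibitem[Thiessen and G\"artner(2021)]{tg21}
M.~Thiessen and T.~G\"artner.
Active learning of convex halfspaces on graphs.
In \emph{NeurIPS}, 2021.

\bibitem[Thiessen and G\"artner(2022)]{tg22}
M.~Thiessen and T.~G\"artner.
Online learning of convex sets on graphs.
In \emph{ECML PKDD}, 2022.

\bibitem[Thomason(1984)]{thomason}
A.~Thomason.
An extremal function for contractions of graphs.
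\emph{Mathematical Proceedings of the Cambridge Philosophical Society}, 95:261--265, 1984.

\end{thebibliography}

\appendix

\section{Graphs with no big clique minor}\label{app:minor}

We include the following proof so that Theorem~\ref{thm:main} rests on no outside result, and we claim no novelty for it. The passage to a dense neighborhood is Mader's, and the rest is a standard Ramsey argument.

\begin{proof}[Proof of Proposition~\ref{prop:mader}]
Let $h=h(G)$ and $s=\binom{h+1}{2}$, and suppose that some minor of $G$ has minimum degree at least $6s=3h(h+1)$. Then we can choose a minimal minor $H$ of $G$ with $|E(H)|\ge3s|V(H)|$. By minimality, equality holds and $H$ has no isolated node. Also, every edge lies in at least $3s$ triangles, since otherwise contracting it would lose one node and at most $3s$ edges. Take a node $v$ of degree at most $6s$, the average degree. Its neighbors induce a graph $F$ with at most $6s$ nodes and minimum degree at least $3s$.

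Call two nodes of $F$ \emph{linked} if they have at least $s$ common neighbors in $F$. Among any three nodes, two are linked, since otherwise their neighborhoods would cover more than $9s-3s=6s$ nodes. So the nodes not linked to a given node are pairwise linked. Let $T$ be a largest pairwise linked set. Every node outside $T$ fails to be linked to some node of $T$, so $|T|+|T|^2\ge|V(F)|>3s>h^2$. Hence $|T|\ge h$.

Fix $h$ nodes of $T$, and for each pair of them in turn pick a common neighbor in $F$ that is not yet in use. This is possible because fewer than $h+\binom h2=s$ nodes are in use before each pick, counting the fixed ones. We obtain a subdivision of $K_h$ in $F$. Together with $v$ it gives a $K_{h+1}$ minor of $G$, a contradiction.
\end{proof}

\section{Analysis of the original algorithm}\label{app:good4}

Let $h=h(G)\ge2$. A tuple $(a,b,c,d)$ of nodes \emph{crosses} if $I(a,b)\cap I(c,d)\neq\emptyset$. It is \emph{good} if it crosses and its entries are distinct. Each good quadruple corresponds to eight good tuples, so counting tuples does not change the rankings below.

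While the unrevealed nodes contain a good tuple, \GoodF\ \citep{sokolov} runs the following round. In each step, the variable entries of a tuple range over the nodes that are unrevealed when the step begins.
\begin{enumerate}
\item Select a node $a$ with the most good tuples $(a,\cdot,\cdot,\cdot)$, and predict arbitrarily.
\item Predict $1-y(a)$ on the nodes $b'$, in decreasing order of the number of good tuples $(a,b',\cdot,\cdot)$, until the first mistake. Call that node $b$.
\item Predict $y(a)$ on the nodes $c'$, in decreasing order of the number of good tuples $(a,b,c',\cdot)$, until the first mistake. Call that node $c$.
\item Predict $y(a)$ on the nodes $d$ for which $(a,b,c,d)$ is good, stopping at a mistake.
\end{enumerate}
The algorithm halts if it runs out of nodes. When no good tuple is left, it predicts the remaining labels arbitrarily.

\begin{theorem}[\citealp{sokolov}]\label{thm:good4}
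Let $\scH$ be the set of convex bipartitions of $G$. Then \GoodF\ runs in polynomial time, and $\Msd(\GoodF,\scH)\le3(h+1)^4\ln n$.
\end{theorem}

We use a version of Lemma~3.2 of \citet{biswal}, whose proof becomes shorter for shortest paths. They also combine it with random sampling, as we do below.

\begin{proposition}\label{prop:cross}
For any nodes $a_1,\dots,a_h,b_1,\dots,b_h$, not necessarily distinct, some tuple $(a_i,b_j,a_k,b_l)$ with $i<k$ and $j\neq l$ crosses.
\end{proposition}

\begin{proof}
Suppose not. Let $P_{ij}$ be the path from $a_i$ to $b_j$ in a fixed breadth-first search tree rooted at $a_i$. Then $P_{ij}\cap P_{kl}=\emptyset$ whenever $i\neq k$ and $j\neq l$. The nodes that lie on $P_{ij}$ for at least two indices $j$ form a subtree $A_i$ containing $a_i$. For $k\ne i$, this subtree misses every $P_{kl}$, since each of its nodes lies on some $P_{ij}$ with $j\neq l$. So the sets $A_i$ are pairwise disjoint and contain no $b_l$.

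Hence $B_j=\bigcup_i(P_{ij}\setminus A_i)$ is a union of paths ending at $b_j$, and it is disjoint from and adjacent to every $A_i$. The sets $B_j$ are pairwise disjoint too, because $P_{ij}\cap P_{il}\subseteq A_i$ for $j\neq l$. Contracting $A_1\cup B_1,\dots,A_{h-1}\cup B_{h-1}$, $A_h$, and $B_h$ gives a $K_{h+1}$ minor, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:good4}]
\emph{Mistake bound.} In Step~4 we have $y(a)=y(b)\ne y(c)$ and $d\in I(a,b)/c$, so this step makes no mistake by Observation~\ref{obs:shadow}. Thus a round makes at most three mistakes. Consider a round that starts with the set $U$ of $m$ unrevealed nodes and reveals $r$ of them. We claim that $r\ge m/N$, where $N=h^2(h+1)^2/2$. We may assume that it reaches Step~4, as otherwise $r=m$. Let $q$ be the number of good tuples in $U^4$.

Draw $a_1,\dots,a_{h+1},b_1,\dots,b_{h+1}$ from $U$ independently and uniformly. Of the $N$ tuples $(a_i,b_j,a_k,b_l)$ with $i<k$ and $j\neq l$, at least three cross. Otherwise, dropping one index on each side would remove all crossings, contrary to Proposition~\ref{prop:cross}. Each of these tuples is uniform in $U^4$ and has a repeated entry with probability at most $6/m$. Taking expectations gives
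\begin{equation}\label{eq:density}
\frac3N\le\frac{q}{m^4}+\frac6m\,.
\end{equation}

Let $r_2,r_3,r_4$ count the correct predictions in Steps~2, 3, and~4, so that $r_2+r_3+r_4=r-3$. Let $q_a$ and $q_{ab}$ count the good tuples in $U^4$ that begin with $a$ and with $(a,b)$. The greedy choices give
\[
q\le m\,q_a\,,\qquad q_a\le r_2m^2+m\,q_{ab}\,,\qquad q_{ab}\le 2r_2m+r_3m+m(r_3+r_4)\,.
\]
The second inequality holds because only $r_2$ nodes precede $b$ in Step~2. For the third, at most $2r_2m$ pairs $(c',d')$ contain one of those nodes, and at most $r_3m$ pairs have $c'$ preceding $c$ in Step~3. In the remaining pairs, each $c'$ has at most as many partners $d'$ as $c$ has at the start of Step~3, and all those partners of $c$ are predicted correctly in Step~3 or~4. Together the inequalities give $q\le3(r-3)m^3$. Now \eqref{eq:density} yields $r\ge m/N$.

So there are at most $N\ln n+1$ rounds. By Proposition~\ref{prop:cross}, at most $2h-1$ nodes remain afterwards. The number of mistakes is at most $3N\ln n+2(h+1)$, and each of these two terms is at most $\frac32(h+1)^4\ln n$.

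\emph{Runtime.} All good tuples can be listed from the distance matrix in time $\scO(n^5)$. Each of the at most $n$ rounds needs a constant number of passes over this list and two sorts.
\end{proof}

\end{document}
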